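# On the Efficiency of the Secant Method at the Rightmost Root of a Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a nondegenerate simple root, the secant method takes about $1.44$ steps for each step of Newton's method. We determine how far this local rule extends. Let both methods start at the same point to the right of the largest root of a real-rooted polynomial, and let $n_S$ and $n_N$ be the numbers of steps they need, in exact arithmetic, to reach a given accuracy. We prove that
$$(1.44042\ldots)\,n_N-9\le n_S\le(1.44269\ldots)\,n_N+8$$
when the first secant step is a Newton step. The bounds hold for all degrees, multiplicities and accuracies, and both slopes are best possible. If the other roots may be complex, with real parts not exceeding the target root, the sharp upper slope becomes $\log_2 3$. For smooth increasing convex functions, the sharp slopes are $1$ and $2$.

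## 1. Introduction

Newton's method and the secant method approximate a root $\alpha$ of $f$ by $y_{k+1}=N(y_k)$ and $x_{n+1}=S(x_{n-1},x_n)$, where
$$N(x):=x-\frac{f(x)}{f'(x)},\qquad S(x,y):=\frac{yf(x)-xf(y)}{f(x)-f(y)},\qquad S(x,x):=N(x).$$
We start both at $x_0=y_0>\alpha$ and take $x_1=N(x_0)$. In our setting, any other choice $x_1\in[N(x_0),x_0)$ adds at most one step. For $0<\epsilon<x_0-\alpha$, let $n_N$ and $n_S$ be the first indices at which the respective errors are at most $\epsilon$.

Put $\varphi:=(1+\sqrt5)/2$. If $f'(\alpha)f''(\alpha)\ne0$, the local orders are $2$ and $\varphi$, so $n_S/n_N\to\ln2/\ln\varphi=1.44042\ldots$ as $\epsilon\to0$. The secant method is then asymptotically cheaper when a value of $f'$ costs more than $0.44042\ldots$ values of $f$. This rule goes back to Jeeves [4]; see also [2, Sec. 2.3]. Tan, Ye, Zhang and Zhao [9, Sec. 3] state it after a rigorous proof of the order $\varphi$.

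At a root of multiplicity $m\ge2$, Newton's method converges linearly with factor $1-1/m$. The secant factor is the solution $c_m\in(0,1)$ of $c^m+c^{m-1}=1$. Díez [3] derives this factor, and [9, Sec. 4.1] proves it for initial values sufficiently close to the root and on one side of it. The corresponding ratio of step counts is
$$\rho_m:=\frac{\ln(1-1/m)}{\ln c_m}.$$
Since $c_2=1/\varphi$, a double root gives the same ratio $\rho_2=\ln2/\ln\varphi$ as a simple root. A triple root does not.

**Example 1.1.** For $f(x)=x^3$ we have $n_S/n_N\to\rho_3=1.4419\ldots$. If a derivative costs $0.441$ function values, the local rule selects the secant method. Yet Newton's method is cheaper by an amount that tends to infinity as $\epsilon\to0$.

These limits are not uniform in $f$. With clustered roots or a distant starting point, almost all of the work may be done before the local rates apply. Existing global results include Kahan's transfer of convergence from Newton's method to the secant method [5, 6], complexity bounds for convex equations [1, 11], and the folklore bound $n_N=O(d\log((x_0-\alpha)/\epsilon))$ for real-rooted polynomials of degree $d$ [7]. For a comparison on one and the same problem, the best uniform bound we know is $n_N\le n_S\le2n_N$, which follows from convexity. Convexity alone gives no better slopes.

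**Example 1.2.** For $f(x)=x^m$ on $[0,\infty)$, with real $m>1$, the limit of $n_S/n_N$ as $\epsilon\to0$ tends to $1$ as $m\downarrow1$. For $f(x)=x+x^{j+1}$, it tends to $2$ as $j\to\infty$. Both claims are verified in Section 4.3.

This leaves two questions.

- **(Q-1)** What are the best bounds between $n_S$ and $n_N$ for the largest root of a real-rooted polynomial, uniformly in the polynomial, the starting point and the accuracy?
- **(Q-2)** How do these bounds change when the other roots leave the real axis?

Theorem 3.3 answers (Q-1). In degree $d\ge2$,
$$\rho_2n_N-9\le n_S\le\rho_dn_N+8,\qquad \rho_d\uparrow\rho_\infty:=\frac1{\ln2}=1.44269\ldots.$$
Both slopes are sharp for every such polynomial whose largest root is simple.

Theorem 4.5 answers (Q-2) when no root has real part greater than $\alpha$. The lower slope remains $\rho_2$, and the upper slope becomes $\log_23$. If the other roots lie in a leftward sector of half-angle $\theta<\pi/2$ at $\alpha$, the upper slope remains $\rho_\infty$, and we find the exact growth of the additive term as $\theta\to\pi/2$.

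The paper thus contributes:

- a lower bound on the number of secant steps, and an upper bound whose slope is less than $0.16\%$ larger, valid for all real-rooted polynomials;
- examples showing that neither slope can be improved, and a sharp account of the loss caused by complex roots.

Section 2 develops a way to count steps by integrals. Section 3 treats real roots, Section 4 treats complex roots, and Section 5 concludes.

## 2. Preliminaries and notation

We translate the root to $\alpha=0$.

### 2.1. Iteration counts

**Definition 2.1.** A function $f\in C[0,\infty)\cap C^\infty(0,\infty)$ is *admissible* if $f(0)=0$ and $f',f''>0$ on $(0,\infty)$. We write $n_N(x,\epsilon)$ and $n_S(x,\epsilon)$ for the counts with $x_0=x$. Both are zero if $x=\epsilon$.

We set $x_{-1}:=x_0$, so that $x_1=S(x_{-1},x_0)$. The first lemma rests on the fact that a secant step is a mean of Newton steps, an idea of Kahan [5, 6].

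**Lemma 2.2.** *Let $f$ be admissible.*

1. *$S$ is nondecreasing in each variable. Both iterations decrease to $0$, and $n_N\le n_S\le2n_N$.*
2. *Replacing $x_1$ by any point of $[N(x_0),x_0)$ increases $n_S$ by $0$ or $1$.*
3. *For $x\ge\xi\ge\epsilon>0$,*
$$-1\le n_N(x,\epsilon)-n_N(x,\xi)-n_N(\xi,\epsilon)\le0,$$
$$|n_S(x,\epsilon)-n_S(x,\xi)-n_S(\xi,\epsilon)|\le1.$$
4. *If $\tilde f$ is admissible and $\tilde f'/\tilde f\le f'/f$ on $(0,x_0]$, each count for $\tilde f$ is at most the corresponding count for $f$.*

*Proof.* Strict convexity gives $0<N(x)<x$, and $N'=ff''/f'^2>0$. Since $(x/f)'=-Nf'/f^2$, for $0<y<x$ we have
$$S(x,y)=\frac{\int_y^xN\,f'/f^2}{\int_y^xf'/f^2}=y-\frac{x-y}{f(x)/f(y)-1}.\tag{2.1}$$
Thus the symmetric function $S$ is nondecreasing in each variable, $S(x,y)<y$, and $N(y)\le S(x,y)\le N(x)$. The Newton iterates decrease to $0$ because $N$ has no positive fixed point. The inequalities $x_{n+1}\ge N(x_n)$ and $x_{n+2}\le N(x_n)$ complete (1).

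For (2), monotonicity places the $n$th term of the modified sequence in $[x_n,x_{n-1}]$.

For (3), assume $x>\xi>\epsilon$. Let $n=n_S(x,\xi)$, and let $\{\xi_j\}$ be the secant sequence started at $\xi$. We have $x_{n-1}>\xi$, $x_n\ge N(\xi)$, and $x_n,x_{n+1}\le\xi$. Hence $x_{n+1+j}\le\xi_j\le x_{n-1+j}$ for $j\ge0$. Likewise, $k=n_N(x,\xi)$ gives $y_{k+j}\le N^j(\xi)\le y_{k-1+j}$.

For (4), the hypothesis gives $\tilde N\le N$ and, by the last expression in (2.1), $\tilde S\le S$. Induction and monotonicity finish the proof. ∎

### 2.2. The ratio of the two linear rates

For $\sigma<1$ and $\delta>0$, define
$$U(\sigma,\delta):=\int_0^\delta e^{-\sigma r}\,dr,\qquad Z(\sigma,\delta):=\frac1{e^\delta-1}\int_0^\delta e^{\sigma r}\,dr.$$
The function $U$ increases with $\delta$. The function $Z$ is the mean of $e^{(\sigma-1)r}$ over $[0,\delta]$ with weight $e^r$, so $Z<1$ and $Z$ decreases with $\delta$.

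Define $\Delta_N(\sigma)$ and $\Delta_S(\sigma)$ by
$$U(\sigma,\Delta_N)=1,\qquad U(\sigma,\Delta_S)=Z(\sigma,\Delta_S).$$
Equivalently, with $\Delta_N(0)=1$,
$$\Delta_N=-\frac{\ln(1-\sigma)}{\sigma},\qquad e^{-\Delta_S}+e^{-(1-\sigma)\Delta_S}=1.\tag{2.2}$$
Both are positive, smooth and increasing functions of $\sigma<1$. On $[0,\frac12]$, their ranges are $[1,2\ln2]$ and $[\ln2,2\ln\varphi]$, respectively.

Put $R:=\Delta_N/\Delta_S$. By (2.2), $c_m=\exp(-\Delta_S(1/m)/m)$, so $R(1/m)=\rho_m$.

**Lemma 2.3.** *On $[0,1)$, $R$ decreases strictly from $R(0)=\rho_\infty$ to the limit $1$. Moreover, $R\le\rho_\infty$ on $(-\infty,1)$, and $R\ge\rho_2$ on $[-1,\frac12]$.*

*Proof.* Let $\mu:=\sigma\Delta_S$. By (2.2), $\Delta_S=\ln(1+e^\mu)$ and $(1-\sigma)\Delta_S=\ln(1+e^{-\mu})$. With $\psi(r):=\ln\ln(1+e^r)$, we obtain
$$R=\frac{\psi(\mu)-\psi(-\mu)}{\mu}.$$
Thus $R$ is the mean of $\psi'(r)+\psi'(-r)$ over $[0,|\mu|]$. For $p:=1/(1+e^r)$,
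$$\psi'(r)+\psi'(-r)=\frac{1-p}{-\ln p}+\frac{p}{-\ln(1-p)}=\int_0^1\big(p^\nu+(1-p)^\nu\big)\,d\nu.\tag{2.3}$$
The last expression is strictly concave in $p$ and symmetric about $\frac12$. It therefore decreases strictly from $1/\ln2$ to $1$ as $r$ runs over $[0,\infty)$. The same holds for $R$ as a function of $|\mu|$.

As $\sigma$ runs over $[0,1)$, $\mu$ increases from $0$ to $\infty$, and $\mu=\ln\varphi$ at $\sigma=\frac12$. For $\sigma\in[-1,0]$ we have $|\mu|\le\Delta_S=\ln(1+e^{-|\mu|})$, which forces $|\mu|\le\ln\varphi$. ∎

The quantity (2.3) is the binary entropy divided by $\ln p\,\ln(1-p)$. That it lies between $1$ and $1/\ln2$ is an inequality of Topsøe [10].

### 2.3. Counting steps by integrals

For admissible $f$, define
$$\sigma:=(f/f')'=1-ff''/f'^2<1.$$
For $f=x^m$, this is the constant $1/m$. We use $t=-\ln f(x)$ as a time variable, denote the inverse map by $X(t)$, and regard $\sigma$ as a function of either $x$ or $t$.

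Along $X$, the function $g=f/f'$ satisfies $dX/dt=-g$ and $dg/dt=-\sigma g$. Consequently,
$$\mathcal U_t(\delta):=\frac{X(t)-X(t+\delta)}{g(t)}=\int_0^\delta\exp\Big(-\int_t^{t+r}\sigma\Big)dr,$$
$$\mathcal Z_t(\delta):=\frac{X(t-\delta)-X(t)}{(e^\delta-1)g(t)}=\frac1{e^\delta-1}\int_0^\delta\exp\Big(\int_{t-r}^t\sigma\Big)dr.$$
A Newton step from time $t$ ends at $t+\delta'$, where $\mathcal U_t(\delta')=1$. By (2.1), a secant step from the times $t-\delta$ and $t$ ends at $t+\delta'$, where
$$\mathcal U_t(\delta')=\mathcal Z_t(\delta).\tag{2.4}$$

For constant $\sigma$, these functions are $U$ and $Z$, so $\Delta_N$ and $\Delta_S$ are the steady step lengths. The next proposition shows that the error made by using these lengths depends only on their variation, however long the run is.

**Proposition 2.4.** *Let $f$ be admissible, let $0<\epsilon<x$, and put $I=[t_0,T]:=[-\ln f(x),-\ln f(\epsilon)]$. Regard $\Delta_N$ and $\Delta_S$ as functions of $t$ through $\sigma(t)$. Let $b_-$ and $b_+$ be the minimum and maximum of $\Delta_S$ on $I$, and set*
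$$T_N:=\int_I\frac{dt}{\Delta_N},\qquad T_S:=\int_I\frac{dt}{\Delta_S},$$
$$E_N:=\frac{\operatorname{Var}_I\Delta_N}{\min_I\Delta_N},\qquad E_S:=\Big(\Big\lfloor\frac{3b_+}{b_-}\Big\rfloor+1\Big)\frac{\operatorname{Var}_I\Delta_S}{b_-},$$
*where $\operatorname{Var}$ denotes total variation. Then*
$$-E_N\le n_N(x,\epsilon)-T_N\le1+E_N,\qquad|n_S(x,\epsilon)-T_S|\le1+E_S.$$

*Proof.* The Newton times cut $I$ into $n_N$ intervals $J$. Comparing $\mathcal U_t$ with $U$ gives $|J|\le\max_J\Delta_N$ for each of them, and $|J|\ge\min_J\Delta_N$ for all but the last. Hence
$$1-\frac{\operatorname{Var}_J\Delta_N}{\min_I\Delta_N}\le\int_J\frac{dt}{\Delta_N}\le1+\frac{\operatorname{Var}_J\Delta_N}{\min_I\Delta_N},$$
where the left inequality is omitted for the last interval. Summation proves the first claim.

For the secant times $t_n$, we construct a slow and a fast comparison sequence. Let $K(t):=[t-b_+,t+2b_+]\cap I$, and define
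$$\tau_0:=t_0,\qquad\tau_{n+1}:=\min\{T,\tau_n+h_n\}.$$
Here $h_n$ is the minimum of $\Delta_S$ on $K(\tau_n)$ for the slow sequence, and the maximum for the fast sequence. In each case, stop at the first $L$ with $\tau_L=T$.

All gaps are at most $b_+$, so
$$[\tau_{n-1},\tau_{n+1}]\subseteq K(\tau_{n-1})\cap K(\tau_n),\qquad1\le n<L.\tag{2.5}$$
The points $\tau_0,\dots,\tau_{L-1}$ are at least $b_-$ apart. Each $t$ therefore lies in at most $\lfloor3b_+/b_-\rfloor+1$ of their windows, and
$$\frac1{b_-}\sum_{n<L}\operatorname{Var}_{K(\tau_n)}\Delta_S\le E_S.\tag{2.6}$$
Below, $\delta=\tau_n-\tau_{n-1}$ and $\delta'=\tau_{n+1}-\tau_n$.

*The slow sequence.* Let $1\le n<L$, let $\sigma_*$ be the minimum of $\sigma$ on $[\tau_{n-1},\tau_{n+1}]$, and put $b=\Delta_S(\sigma_*)$. By (2.5), $\delta,\delta'\le b$. Hence
$$\mathcal U_{\tau_n}(\delta')\le U(\sigma_*,\delta')\le U(\sigma_*,b)=Z(\sigma_*,b)\le Z(\sigma_*,\delta)\le\mathcal Z_{\tau_n}(\delta).\tag{2.7}$$
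By (2.4), the secant step from $\tau_{n-1},\tau_n$ ends no earlier than $\tau_{n+1}$. The first half of the same comparison on $[\tau_0,\tau_1]$, together with $Z<1$, gives $\mathcal U_{t_0}(\tau_1-t_0)<1$. Thus $t_1\ge\tau_1$.

Monotonicity of $S$ now yields $t_n\ge\tau_n$ for $n\le L$, so $n_S\le L$. For $n\le L-2$,
$$\int_{\tau_n}^{\tau_{n+1}}\frac{dt}{\Delta_S}\ge1-\frac{\operatorname{Var}_{K(\tau_n)}\Delta_S}{b_-}.$$
With (2.6), this gives $n_S\le L\le T_S+1+E_S$.

*The fast sequence.* Let $1\le n\le L-2$, and now let $\sigma_*$ be the maximum of $\sigma$ on $[\tau_{n-1},\tau_{n+1}]$. Then $\delta,\delta'\ge\Delta_S(\sigma_*)$, and all inequalities in (2.7) reverse. The secant step from $\tau_{n-1},\tau_n$ thus ends no later than $\tau_{n+1}$.

Suppose $L\ge3$. Taking $n=1$ and using $R<2$, we get $\tau_2-\tau_0\ge2\Delta_S(\sigma_*)\ge\Delta_N(\sigma_*)$, so $t_1\le\tau_2$. Since also $t_0\le\tau_1$, monotonicity gives $t_n\le\tau_{n+1}<T$ for $n\le L-2$. Hence $n_S\ge L-1$, which is trivially true for $L\le2$ as well.

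Finally, for every $n<L$,
$$\int_{\tau_n}^{\tau_{n+1}}\frac{dt}{\Delta_S}\le1+\frac{\operatorname{Var}_{K(\tau_n)}\Delta_S}{b_-}.$$
By (2.6), $T_S\le L+E_S\le n_S+1+E_S$. ∎

## 3. Analysis of real-rooted polynomials

Let $f$ have degree $d\ge2$, only real roots, and largest root $0$. After division by the leading coefficient,
$$f(x)=xP(x),\qquad P(x)=\prod_{i=1}^{d-1}(x+a_i),\qquad W(x):=\frac{xP'(x)}{P(x)}=\sum_{i=1}^{d-1}\frac{x}{x+a_i},\tag{3.1}$$
with $a_i\ge0$. Then $f$ is admissible and $f'/f=(1+W)/x$. Put $Q(x):=\sum_{i=1}^{d-1}x^2/(x+a_i)^2$.

**Lemma 3.1.** *The function $\sigma=(1+Q)/(1+W)^2$ is nonincreasing in $x$ and tends to $1/d$ as $x\to\infty$. If $0$ is a multiple root, then $\sigma\le\frac12$ everywhere. If it is simple, then $\sigma\to1$ as $x\to0$.*

*Proof.* Put $p_j:=x^{-j}+\sum_i(x+a_i)^{-j}$. Then $\sigma=p_2/p_1^2$, which gives the formula and both limits. By the Cauchy–Schwarz inequality, $\sigma'=2(p_2^2-p_1p_3)/p_1^3\le0$. At a multiple root $W\ge1$, and $Q\le W$ gives $\sigma\le1/(1+W)\le\frac12$. ∎

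Proposition 2.4 will handle the range $\sigma\le\frac12$. On the remaining range, we trap $f$ between two quadratics whose counts differ by a bounded amount.

**Lemma 3.2.** *Suppose that $0$ is a simple root, $\sigma(\xi)\ge\frac12$, and $0<\epsilon<\xi$. Then $\omega:=1/W(\xi)-1$ is positive. With*
$$G:=\log_2\frac{\ln(1+\omega\xi/\epsilon)}{\ln(1+\omega)}>0,$$
*we have*
$$G-0.59\le n_N(\xi,\epsilon)\le G+1,\qquad\rho_2G-1.29\le n_S(\xi,\epsilon)\le\rho_2G+1.$$

*Proof.* All $a_i$ are positive, so $Q<W$. Hence $\frac12\le\sigma(\xi)<1/(1+W(\xi))$, and $\omega>0$. Define
$$v(u):=\frac1{W(\xi/u)}=\Big(\sum_i\frac1{1+a_iu/\xi}\Big)^{-1},\qquad u>0.$$
This function is concave, being a constant multiple of a harmonic mean of positive affine functions. Differentiation gives
$$uv'=v-Q/W^2\ge v-1,$$
where $Q$ and $W$ are evaluated at $\xi/u$. Thus $(v-1)/u$ is nondecreasing, and $\bar\omega:=v'(1)\ge\omega$. For $u\ge1$ it follows that
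$$1+\omega u\le v(u)\le1+\omega+\bar\omega(u-1)\le1+\bar\omega u.$$
Equivalently,
$$\frac{x}{x+\bar\omega\xi}\le W(x)\le\frac{x}{x+\omega\xi},\qquad0<x\le\xi.$$
Let $q_c(x):=x(x+c\xi)$. By Lemma 2.2(4), the counts for $f$ are at least those for $q_{\bar\omega}$ and at most those for $q_\omega$.

Next we compare $\bar\omega$ with $\omega$. The hypothesis $\sigma(\xi)\ge\frac12$ is equivalent to $Q/W^2\ge1-\omega^2/2$ at $\xi$. Therefore
$$1+\bar\omega\le1+\omega+\min\{\omega^2/2,1\}\le(1+\omega)^{3/2}.\tag{3.2}$$
For $\omega\le2$, the last step follows by squaring and using $\omega^3/4\le1+\omega$. For $\omega\ge2$, it follows from $2+\omega\le1+\frac32\omega$.

The quadratics can be solved by a classical identity. For $q_c$ we have $S(x,y)=xy/(x+y+c\xi)$, so $\Lambda(x):=\ln(1+c\xi/x)$ satisfies $\Lambda(S(x,y))=\Lambda(x)+\Lambda(y)$. Hence
$$\Lambda(y_k)=2^k\Lambda(\xi),\qquad\Lambda(x_n)=F_{n+2}\Lambda(\xi),$$
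where the Fibonacci numbers satisfy $\varphi^n\le F_{n+2}\le2\varphi^{n-1}$. With $K_c:=\Lambda(\epsilon)/\Lambda(\xi)$, the counts for $q_c$ therefore obey
$$n_N=\lceil\log_2K_c\rceil,\qquad1+\log_\varphi(K_c/2)\le n_S\le1+\log_\varphi K_c.$$
We have $K_\omega=2^G$, and (3.2) gives $K_{\bar\omega}\ge\frac23\,2^G$. The claim follows from $\log_2\frac32<0.59$ and $\log_\varphi3<2.29$. ∎

Joining the two ranges answers (Q-1).

**Theorem 3.3 (sharp comparison for real roots).** *Let $f$ be a real-rooted polynomial of degree $d\ge2$ with largest root $0$. For all $0<\epsilon<x_0$,*
$$\rho_2\,n_N-9\le n_S\le\rho_d\,n_N+8.$$
*If $0$ is a simple root, then $n_S/n_N\to\rho_2$ as $\epsilon\to0$ with $x_0$ fixed, and $n_S/n_N\to\rho_d$ as $x_0\to\infty$ with $\epsilon$ fixed. In both limits $n_N\to\infty$, so neither slope can be improved.*

*Proof.* By Lemma 3.1, there is $\xi\in[\epsilon,x_0]$ with $\sigma>\frac12$ on $[\epsilon,\xi)$ and $\sigma\le\frac12$ on $(\xi,x_0]$.

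Apply Proposition 2.4 to the run from $x_0$ to $\xi$, with $T_N=T_S=0$ if $\xi=x_0$. On this run $\sigma$ is monotone with values in $[1/d,\frac12]$. Hence
$$E_N\le2\ln2-1<0.39,\qquad\frac{b_+}{b_-}\le\frac{2\ln\varphi}{\ln2}<1.39,\qquad E_S<5\cdot0.39=1.95.$$
Since $T_S=\int_IR\,dt/\Delta_N$, Lemma 2.3 gives $\rho_2T_N\le T_S\le\rho_dT_N$.

If $\xi>\epsilon$, the root is simple and $\sigma(\xi)\ge\frac12$, so Lemma 3.2 applies to the run from $\xi$ to $\epsilon$. If $\xi=\epsilon$, put $G=0$.

Let $M:=T_N+G$. Adding the counts by Lemma 2.2(3), we obtain
$$M-1.98\le n_N\le M+2.39,\qquad-5.24\le n_S-(T_S+\rho_2G)\le4.95.\tag{3.3}$$
Now $\rho_2M\le T_S+\rho_2G\le\rho_dM$ and $\rho_d<1.443$. Thus
$$\rho_2n_N-8.7\le n_S\le\rho_dn_N+7.9.$$

Suppose the root is simple. As $\epsilon\to0$, the quantities $\xi$, $T_N$ and $T_S$ are eventually constant while $G\to\infty$. Then (3.3) gives $n_S/n_N\to\rho_2$.

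As $x_0\to\infty$ with $d\ge3$, the quantities $\xi$ and $G$ are eventually constant, $T_N\to\infty$, and $T_S/T_N\to R(1/d)=\rho_d$. For $d=2$, the formula $n_N=\lceil\log_2K_c\rceil$ shows that $n_N\to\infty$, and the two slopes coincide. ∎

We can now give the global form of the efficiency rule. Let a value of $f$ cost $1$ and a value of $f'$ cost $s\ge0$, and neglect other work. The total costs are $C_N=(1+s)n_N$ and $C_S=n_S+s$.

**Corollary 3.4.** *Consider all problems covered by Theorem 3.3, in all degrees.*

1. *If $s\ge\rho_\infty-1=0.44269\ldots$, then always $C_S\le C_N+9$. For every smaller $s$, the difference $C_S-C_N$ is unbounded above.*
2. *If $s\le\rho_2-1=0.44042\ldots$, then always $C_N\le C_S+9$. For every larger $s$, the difference $C_N-C_S$ is unbounded above.*

*Both unboundedness statements hold even for polynomials with only simple roots.*

*Proof.* In (1), $n_N\ge1$ gives
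$$C_S-C_N\le8+s-(1+s-\rho_\infty)n_N\le7+\rho_\infty<9.$$
In (2), $C_N\le\rho_2n_N\le n_S+9$. Unboundedness follows from the two limits in Theorem 3.3 and from $\rho_d\to\rho_\infty$. ∎

## 4. Analysis of polynomials with complex roots

We keep (3.1), with $f$ real and $d\ge2$, but assume only $\operatorname{Re}a_i\ge0$. The coefficients of $P$ are nonnegative, so $f$ is still admissible. Constants denoted by $C$ or $O(1)$ are absolute unless stated otherwise.

### 4.1. The linear phase

Write $\mathcal D:=x\,d/dx$. The function $\sigma$ need no longer be monotone, but its variation stays bounded.

**Lemma 4.1.** *On $(0,\infty)$, $W$ is positive and nondecreasing, and*
$$W-W^2\le\mathcal DW\le2W,\qquad-\frac18\le\sigma\le\frac1{1+W},\qquad\operatorname{Var}\sigma\le7.$$

*Proof.* Write one summand $\zeta=x/(x+a)$ of $W$ as $w+\mathrm i\eta$. Since $\operatorname{Re}(1/\zeta)\ge1$, we have $0<w\le1$ and $\eta^2\le w(1-w)$. From $\mathcal D\zeta=\zeta(1-\zeta)$,
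$$\mathcal Dw=w(1-w)+\eta^2,\qquad\mathcal D^2w=(1-2w)(\mathcal Dw+2\eta^2).$$
Thus $0\le w(1-w)\le\mathcal Dw\le2w$ and $|\mathcal D^2w|\le2\mathcal Dw$. Summation gives the claims about $W$, and also $|\mathcal D^2W|\le2\mathcal DW$.

Since $f/f'=x/(1+W)$,
$$\sigma=\frac1{1+W}-\frac{\mathcal DW}{(1+W)^2}\ge\frac{1-W}{(1+W)^2}\ge-\frac18,$$
and the same formula gives the upper bound. Finally,
$$|\mathcal D\sigma|\le\frac{\mathcal DW+|\mathcal D^2W|}{(1+W)^2}+\frac{2(\mathcal DW)^2}{(1+W)^3}\le\frac{7\,\mathcal DW}{(1+W)^2}.$$
Integration against $dx/x$ bounds the variation by $7$. ∎

**Lemma 4.2.** *If $W\ge\frac12$ on $[\epsilon,x]$, the counts from $x$ to $\epsilon$ satisfy*
$$\rho_2n_N-C\le n_S\le\rho_\infty n_N+C.$$

*Proof.* Here $\sigma\in[-\frac18,\frac23]$, where $\Delta_N$, $\Delta_S$ and $R$ are smooth and positive. Lemma 4.1 and Proposition 2.4 give $n_N=T_N+O(1)$ and $n_S=T_S+O(1)$. By Lemma 2.3,
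$$\rho_2-C(\sigma-\tfrac12)_+\le R(\sigma)\le\rho_\infty.$$
It remains to bound the integral of $(\sigma-\frac12)_+$. Using $|dt|=(1+W)\,dy/y$ and Lemma 4.1,
$$\int_I(\sigma-\tfrac12)_+\,dt\le\frac12\int_\epsilon^x(1-W)_+\frac{dy}y\le\frac12\int_{\{1/2\le W<1\}}\frac{\mathcal DW}{W}\frac{dy}y\le\frac{\ln2}2.\qquad∎$$

### 4.2. The superlinear phase

When $W\le\frac12$, it determines each step up to a constant factor.

**Lemma 4.3.** *If $0<z\le y$ and $W(y)\le\frac12$, then $\frac14zW(y)\le S(y,z)\le zW(y)$.*

*Proof.* In terms of divided differences,
$$S(y,z)=zy\,\frac{P[y,z]}{f[y,z]}.\tag{4.1}$$
Convexity of $f$ and $P$ gives
$$P(y)\le f[y,z]\le f'(y)\le\tfrac32P(y),\qquad P(y)-P(0)\le yP[y,z]\le W(y)P(y).$$
This proves the upper bound.

Since $W(y)<1$, no $a_i$ vanishes, and $W(0)=0$. From $\mathcal DW\le2W$ we get
$$\ln\frac{P(y)}{P(0)}=\int_0^yW(r)\frac{dr}r\ge\frac{W(y)}2.$$
Hence $1-P(0)/P(y)\ge1-e^{-W(y)/2}\ge\frac25W(y)$, and $S(y,z)\ge\frac4{15}zW(y)$. ∎

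Let $r_j$ be the positive root of $r^2=r+j$, so that $r_1=\varphi$ and $r_2=2$. Raydan [8] identified $r_j$ as the R-order of the secant method at a simple root where Newton's method has order $j+1$. We need a version with uniform constants.

**Lemma 4.4.** *Let $f$ be admissible, $j\ge1$, $\Gamma\ge1$, $0<\lambda\le\frac12$ and $0<\epsilon<x$. Suppose that for all $y\in[\epsilon,x]$ and $z\in(0,y]$,*
$$S(y,z)\le\frac z2,\qquad\frac1\Gamma\le\frac{S(y,z)}{\lambda z\,(y/x)^j}\le\Gamma.$$
*Put $H:=1+j\ln(x/\epsilon)/\ln(1/\lambda)$. Then, with constants depending only on $j$ and $\Gamma$,*
$$n_N(x,\epsilon)=\frac{\ln H}{\ln(j+1)}+O(1),\qquad n_S(x,\epsilon)=\frac{\ln H}{\ln r_j}+O(1).$$

*Proof.* Choose an integer $q\ge1$ with $2^q\ge\Gamma$, and put $c=q\ln2$. Let $\ell_n:=\ln(1/\lambda)+j\ln(x/x_n)$, so that $\ell_{-1}=\ell_0\ge\ln2$. For $0\le n<n_S$, the hypotheses give
$$\ell_{n+1}\ge\ell_n+\ln2,\qquad|\ell_{n+1}-\ell_n-j\ell_{n-1}|\le jc.$$
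Thus $u_n=\ell_n+c$ satisfies $u_{n+1}\le u_n+ju_{n-1}$, and $\ell_n-c$ satisfies the reverse inequality. Moreover, $\ell_0+c\le(q+1)\ell_0$, and $\ell_n-c\ge\ell_0$ for $q\le n\le n_S$. Induction yields
$$r_j^{\,n-q-1}\le\ell_n/\ell_0\le(q+1)\,r_j^{\,n+1},\qquad0\le n\le n_S.$$
Since $\ell_{n_S-1}<H\ell_0\le\ell_{n_S}$, the secant estimate follows.

For Newton's method, the recurrence becomes $|\ell_{k+1}-(j+1)\ell_k|\le jc$. The same argument applies with $j+1$ in place of $r_j$. ∎

### 4.3. Sharp bounds

We now answer (Q-2). Set
$$\kappa:=\frac{\ln3-1}{\ln2\,\ln3}\approx0.13.$$

**Theorem 4.5 (sharp comparison for a rightmost root).** *There is an absolute constant $C$ with the following property. Let $f$ be a real polynomial of degree at least $2$ with $f(0)=0$ and no root of positive real part. For all $0<\epsilon<x_0$,*
$$\rho_2\,n_N-C\le n_S\le(\log_23)\,n_N+C.\tag{4.2}$$
*If every nonzero root $z$ satisfies $|\arg(-z)|\le\theta<\pi/2$, then also*
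$$n_S\le\rho_\infty\,n_N+\kappa\ln(1+\ln\sec\theta)+C.\tag{4.3}$$
*None of the coefficients $\rho_2$, $\log_23$, $\rho_\infty$ and $\kappa$ can be improved.*

*Proof.* At a multiple root $W\ge1$, and Lemma 4.2 gives both bounds.

At a simple root, $W$ increases from $0$ to $d-1$. Rescale $x$ so that $W(1)=\frac12$. Then $\operatorname{Re}\frac1{1+a_i}\le\frac12$, which means $|a_i|\ge1$. For $0<x\le1$ we therefore have $|a_i|^2\le|x+a_i|^2\le4|a_i|^2$, and so
$$\tfrac14(Ax+Bx^2)\le W(x)\le Ax+Bx^2,\qquad A:=\sum_i\frac{\operatorname{Re}a_i}{|a_i|^2},\quad B:=\sum_i\frac1{|a_i|^2}.$$

Let $\gamma:=\min\{1,A/B\}$, and split $[\epsilon,x_0]$ at $1$ and $\gamma$ into at most three intervals. By Lemma 2.2(3), the counts add up to within $O(1)$.

- On the part in $[1,\infty)$, Lemma 4.2 applies.
- On the part in $[\gamma,1]$, the function $W(x)/x^2$ varies by a factor of at most $8$. By Lemma 4.3, Lemma 4.4 applies with $j=2$, $\Gamma=32$, and $\lambda$ equal to the value of $W$ at the right endpoint. Hence
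$$n_N=\log_3H+O(1),\qquad n_S=\log_2H+O(1).\tag{4.4}$$
- On the part in $(0,\gamma]$, the function $W(x)/x$ varies by a factor of at most $8$. The same lemmas with $j=1$ give $n_S=\rho_2n_N+O(1)$.

Since $\rho_2<\rho_\infty<\log_23$, summation proves (4.2).

Under the sector condition, $A\ge\cos\theta\sum_i|a_i|^{-1}\ge B\cos\theta$, so $\gamma\ge\cos\theta$. On the middle interval this gives
$$H\le1+\frac{2\ln\sec\theta}{\ln2}\le3(1+\ln\sec\theta).$$
By (4.4), that interval contributes $\kappa\ln H+O(1)$ to $n_S-\rho_\infty n_N$. The other two contribute at most a constant. This proves (4.3).

Theorem 3.3 shows that $\rho_2$ and $\rho_\infty$ are sharp. For the other two coefficients, take
$$f(x)=x(x^2+2x\cos\theta+1),\qquad x_0=\tfrac14,\qquad0\le\cos\theta<\tfrac14.$$
For positive $x\in[\cos\theta,\frac14]$ we have $x^2\le W(x)\le4x^2\le\frac14$. Thus (4.4) holds whenever $\epsilon\ge\cos\theta$.

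With $\theta=\pi/2$ and $\epsilon\to0$, we get $n_S/n_N\to\log_23$. With $\epsilon=\cos\theta$ and $\theta\uparrow\pi/2$, we get
$$n_S-\rho_\infty n_N=\kappa\ln(1+\ln\sec\theta)+O(1).\qquad∎$$

It remains to verify Example 1.2.

**Proposition 4.6.** *Over admissible functions, neither slope in $n_N\le n_S\le2n_N$ can be improved, even with an additive constant depending on $f$.*

*Proof.* For $f=x^m$ with real $m>1$, Proposition 2.4 gives $n_S/n_N\to R(1/m)$ as $\epsilon\to0$. By Lemma 2.3, this limit tends to $1$ as $m\downarrow1$.

For $f=x+x^{j+1}$, Lemma 2.2(3) lets us assume $jx_0^j\le\frac12$. Then (4.1) gives $\frac12zy^j\le S(y,z)\le jzy^j$ for $0<z\le y\le x_0$. Lemma 4.4 with $\lambda=x_0^j$ yields $n_S/n_N\to\ln(j+1)/\ln r_j$, which tends to $2$ as $j\to\infty$. ∎

## 5. Conclusion

For iterations started to the right of the root, the best slopes in a uniform comparison of $n_S$ with $n_N$ are as follows.

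| Class of functions | Lower slope | Upper slope |
|---|---|---|
| Real-rooted of degree $d$, largest root | $\ln2/\ln\varphi$ | $\rho_d$ |
| Real-rooted of any degree, or roots in a fixed leftward sector of half-angle less than $\pi/2$ | $\ln2/\ln\varphi$ | $1/\ln2$ |
| Real polynomials, real root of maximal real part | $\ln2/\ln\varphi$ | $\log_23$ |
| Admissible convex functions | $1$ | $2$ |

For real-rooted polynomials, the local cost threshold $0.44042\ldots$ widens only to the interval $[0.44042\ldots,0.44269\ldots]$ when the assumptions of a simple root and a nearby starting point are dropped. No smaller interval works. The additive constants $8$ and $9$ are not claimed to be optimal, and rounding errors are not treated.

## References

[1] A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander, and S. Roy, *Level-set methods for convex optimization*, Math. Program., 174 (2019), pp. 359–390.

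[2] K. E. Atkinson, *An Introduction to Numerical Analysis*, 2nd ed., Wiley, 1989.

[3] P. Díez, *A note on the convergence of the secant method for simple and multiple roots*, Appl. Math. Lett., 16 (2003), pp. 1211–1215.

[4] T. A. Jeeves, *Secant modification of Newton's method*, Comm. ACM, 1 (1958), no. 8, pp. 9–10.

[5] W. Kahan, *No period two implies convergence, or why use tangents when secants will do?*, Memorandum UCB/ERL M79/61, University of California, Berkeley, 1979.

[6] W. Kahan, *Lecture Notes on Real Root-Finding*, University of California, Berkeley, 2016.

[7] A. Louis and S. S. Vempala, *Accelerated Newton iteration: Roots of black box polynomials and matrix eigenvalues*, arXiv:1511.03186.

[8] M. Raydan, *Exact order of convergence of the secant method*, J. Optim. Theory Appl., 78 (1993), pp. 541–551.

[9] Y. Tan, C. Ye, Q. Zhang, and S. Zhao, *On convergence of the secant method*, arXiv:2510.13228.

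[10] F. Topsøe, *Bounds for entropy and divergence for distributions over a two-element set*, J. Inequal. Pure Appl. Math., 2 (2001), Article 25.

[11] J. Wang, H. Chen, and Y. Xia, *Minimax-optimal root finding for monotone concave functions*, arXiv:2612.46638.
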